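# The Prediction Cost of Learning Max-Margin Tree Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree structured predictors are attractive because they assign $n$ labels in linear time. When the tree is unknown, finding it is NP-hard, but this leaves open whether some other predictor, equally accurate and equally fast, can be learned efficiently. We settle this question for binary labels. For trees with margin $1/B$ per label, we show that the best prediction time an efficient learner can achieve is $n\cdot\min\{n,B^2\}$, up to a factor $n^{o(1)}$. The lower bound holds for predictors of any form, even on separable data and for accuracy barely above chance. It assumes only that NP has no randomized quasi-polynomial time algorithms. We also show that when pairwise scores do not depend on the input, an efficiently learned predictor may need $n^{2-o(1)}$ bits, although the tree needs only $O(n\log n)$. The matching algorithm sparsifies a fully connected model and predicts with a single minimum cut.

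## 1 Introduction

Many prediction tasks, such as tagging documents or annotating genes, ask for a large number of interdependent labels. Max-margin Markov networks [Taskar et al., 2003] model these dependencies with a graph over the labels. The choice of graph governs the cost of prediction. A tree has $O(n)$ parameters and allows exact inference in linear time, whereas a fully connected model has $\Theta(n^2)$ parameters and requires a relaxation.

Often no natural tree is available. Meshi et al. [2013] therefore proposed to learn the tree together with its weights. They proved that it is NP-hard to decide whether some tree separates a sample. They also gave a heuristic whose trees were nearly as accurate as the full model, and much faster at test time.

The tree, however, is only a means to fast prediction. A user would be equally content with a loopy graph, an input-dependent tree or a neural network, if it were as accurate and as fast. The hardness of finding a tree says nothing about these alternatives. Nor is accuracy alone an obstacle, since the relaxed full model competes with every tree. The real question is thus how fast an *efficiently learned* predictor can be if it must compete with the best tree.

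We answer this question by determining the exponent. First, we prove that for margin $n^{-a}$, any efficiently learned predictor must in the worst case read $n^{\min\{1+2a,\,2\}-o(1)}$ features. In particular, at margin $n^{-1/2}$ no method is substantially faster than the full model. Second, we show that the quadratic cost does not come only from reading features. When the input consists of just $n$ numbers, an efficiently learned predictor may still need a description, and hence a circuit, of size $n^{2-o(1)}$. Finally, we give a polynomial time learner that attains both bounds. It works for every distribution, separable or not.

The algorithm is assembled from known tools, and most of our effort goes into the lower bounds. These rest on a new hardness result for sparse *approximate* solutions of linear systems, in which both the sparsity and the residual are essentially optimal.

## 2 Competing with the Max-margin Tree

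Let $y\in\{\pm1\}^n$ be the output. The input $x$ has a feature $x_i$ for each label and a feature $x_{ij}$ for each pair. All features are multiples of $n^{-10}$ in $[-1,1]$. A weight vector $w$ defines the score

$$S(y;x,w)=\sum_i w_ix_iy_i+\sum_{i<j}w_{ij}x_{ij}y_iy_j. \tag{1}$$

Let $\Delta$ denote Hamming distance. Given a distribution over pairs $(x,y)$, the normalized hinge loss of $w$ and the error of a predictor $f$ are

$$\ell(w)=\frac1n\,\mathbb E\max_{y'}\big[S(y';x,w)-S(y;x,w)+\Delta(y',y)\big],\qquad \mathrm{err}(f)=\frac1n\,\mathbb E\,\Delta(f(x),y). \tag{2}$$

We compete with the tree models

$$\mathcal W_B=\big\{w:\ \text{the edges with } w_{ij}\neq0 \text{ form a forest, and } \|w\|_1\le Bn\big\}.$$

A distribution is *$B$-separable* if $\ell(w)=0$ for some $w\in\mathcal W_B$. Thus $1/B$ is the margin: with total weight at most one per label, every wrong label costs at least $1/B$.

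We say that edge features are *constant* if $x_{ij}\equiv1$. Pairwise scores then do not depend on the input, as in the multi-label model of Finley and Joachims [2008] that was used by Meshi et al. [2013].

We place no restriction on the form of the predictor. A *learner* receives independent examples and outputs a string. A fixed, possibly randomized, algorithm then predicts using random access to this string and to $x$. The learner is *efficient* if both stages run in time $2^{(\log n)^{O(1)}}$, which includes polynomial time. It is *$\delta$-weak* on a family of distributions if, on each of them, it achieves error at most $1/2-\delta$ with probability at least $2/3$.

We write BPQP for randomized quasi-polynomial time. Logarithms are to base two.

## 3 Learning Fast Predictors is Hard

We prove two lower bounds. The first counts only the features that a predictor reads. It therefore bounds running time even when the predictor uses large precomputed tables.

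**Theorem 3.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, and fix rational $a,\delta>0$. No efficient learner is $\delta$-weak on the $n^a$-separable distributions while producing predictors that read, adaptively, at most $n^{\min\{1+2a,\,2\}-\delta}$ features.*

The second applies when the whole input can be read in linear time.

**Theorem 3.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, and fix rational $\delta>0$. No efficient learner is $\delta$-weak on the $n^8$-separable distributions with constant edge features while producing predictors of at most $n^{2-\delta}$ bits. This holds even if the separating tree has weights of $O(\log n)$ bits.*

A circuit with $m$ gates of bounded fan-in can be described in $O(m\log(m+n))$ bits, so Theorem 3.2 also bounds circuit size.

### 3.1 A Linear System with a Robust Gap

Both reductions start from a 3-CNF formula with $N=2^L$ variables, where $L$ is large. The next theorem turns it into a linear system. Its proof is given in App. A.

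**Theorem 3.3.** *There is an integer constant $c_0$ such that the following holds with $\kappa=2^{c_0L^5}$. Given the formula and an integer $1\le q\le L^6$, put*

$$d=\kappa2^q,\qquad s=2^q/\kappa,\qquad \rho=2^{-q/2}/\kappa .$$

*In randomized time $2^{O(L^6)}$ one can construct a matrix $H$ with entries in $\{0,\pm1\}$ and at most $\kappa$ non-zeros per column. Its columns are indexed by $[k]\times\{0,\dots,d-1\}$ for some $k\le\kappa$, and one column $*$ is distinguished. Moreover:*

1. *If the formula is satisfiable, there is a 0/1 vector $u$ with $Hu=0$, $u_*=1$, and exactly one non-zero entry $(t,b_t)$ for each $t\in[k]$.*
2. *If it is unsatisfiable, then with probability $1-o(1)$,*

$$\|Hu\|_2\ge\rho\,|u_*|\qquad\text{for all real } u \text{ with } \|u\|_0\le s. \tag{3}$$

The value $\rho\approx s^{-1/2}$ is what will give the correct dependence on the margin.

Set $n=2^{L^6}$, so that $\kappa=n^{o(1)}$. Given a parameter $0<\gamma\le1$, we encode a bit $\beta\in\{\pm1\}$ as

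$$v=H^\top g+\beta\gamma e_*, \tag{4}$$

where $g$ is a standard Gaussian vector and $e_*$ is the unit vector of column $*$. If the formula is satisfiable, then $u^\top v=\beta\gamma$, so $k$ coordinates reveal the bit. Otherwise, many more do not suffice.

**Lemma 3.4.** *Suppose that Eq. (3) holds and $\beta$ is uniform. An algorithm that adaptively reads at most $s$ coordinates of $v$ guesses $\beta$ with probability at most $1/2+\gamma/\rho$.*

*Proof.* First fix a set $A$ of at most $s$ coordinates. For $u$ supported on $A$, the functional $Hu\mapsto u_*$ is well defined and has norm at most $1/\rho$. Hence there is $g_A$ with $\|g_A\|_2\le1/\rho$ such that $H^\top g_A$ agrees with $e_*$ on $A$. It follows that $v_A=(H^\top(g+\beta\gamma g_A))_A$. The KL divergence between the two laws of $v_A$ is therefore at most $2\gamma^2/\rho^2$.

Now fix the coins of an adaptive algorithm. Given its previous answers, the next answer is Gaussian. Its variance, and the difference between its means under $\beta=\pm1$, depend only on the indices queried. Thus, along any run, the conditional divergences sum to the divergence of the fixed set queried in that run. By the chain rule, the divergence between transcripts is at most $2\gamma^2/\rho^2$. Pinsker's inequality completes the proof. □

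The identity $u^\top v=\beta\gamma$ holds for every $g$. We may therefore sample $g$ with $\mathrm{poly}(n)$ bits, and replace it by $0$ whenever some $|v_j|$ exceeds $\kappa$. Each $v_j$ has variance at most $\kappa$, so this happens with probability at most $kd\,e^{-\kappa/4}$. These changes alter the law of a rounded example below by $o(1)$ in total variation, and we ignore them in the unsatisfiable case.

In each reduction we define a distribution that can be sampled from $H$ without knowing $u$, and prove two facts:

- If the formula is satisfiable, the distribution is separable.
- If Eq. (3) holds, then with probability $1-o(1)$ the learned predictor has error above $1/2-\delta/4$.

These facts suffice. We run the learner, substituting a default output whenever it or its predictor exceeds a promised resource bound, and estimate the error on fresh examples. This decides satisfiability in randomized time $2^{L^{O(1)}}$, which gives $\mathrm{NP}\subseteq\mathrm{BPQP}$.

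### 3.2 Prediction Time

*Proof of Theorem 3.1.* Let $a'=\min\{a,1/2\}$, and let $q$ be the largest even integer with $2^q\le n^{2a'}/\kappa^{12}$. Put $\gamma=\rho/\kappa$ and $m=n/\kappa^2$. Note that $m\ge d$.

We designate $km\le n/\kappa$ labels as *anchors*, indexed by $[k]\times\mathbb Z_m$. The other labels are split into $m$ non-empty *groups* of size at most $\kappa^2$, indexed by $\mathbb Z_m$. Each group has a *center*.

To draw an example, choose independent uniform bits $\beta_i$, and encode each independently as $v^i$ using Eq. (4). Anchors are labeled $+1$, and all of group $i$ is labeled $\beta_i$. The features are as follows:

- The edge from center $i$ to anchor $(t,b+i)$ has feature $v^i_{(t,b)}/\kappa$, rounded, for every column $(t,b)$.
- Anchors have node feature $1$, and edges from a center to its own group have feature $1$.
- All other features are $0$.

Suppose the formula is satisfiable, and let $W=2\kappa^3/\gamma=2\kappa^52^{q/2}$. Join center $i$ to the anchors $(t,b_t+i)$ with weight $W$, and to its own group with weight $1$. Give each anchor node weight $W+1$, and set all other weights to zero. The shift by $i$ ensures that each anchor meets just one edge, so the graph is a forest. Also, $\|w\|_1\le4Wn\le n^{1+a}$.

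To verify that the hinge loss vanishes, consider any labeling. Correcting a wrong anchor raises its score by at least $2$. Once the anchors are correct, the groups decouple. The coefficient of center $i$ is then $W\beta_i\gamma/\kappa=2\kappa^2\beta_i$, up to a rounding error below $1$. A group with a wrong center thus loses at least $\kappa^2$, which is at least its size. In a group with a correct center, each wrong label loses $2$. Hence $\ell(w)=0$.

Now suppose that Eq. (3) holds, and fix any predictor that reads at most $Q=n^{1+2a'-\delta}$ features. Consider a label in group $i$. We can simulate the other groups, and stop the predictor if it tries to read more than $s$ coordinates of $v^i$. By Lemma 3.4, the probability that it stays within this budget and predicts the label correctly is at most $1/2+1/\kappa$.

In any run, the budget is exceeded for at most $Q/s$ groups. These contain at most

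$$\kappa^2Q/s\le4\kappa^{15}n^{1-\delta}=o(n)$$

labels. There are also only $o(n)$ anchors, so the error is at least $1/2-o(1)$. □

### 3.3 Predictor Size

With constant edge features, a predictor can afford to read everything. Following an idea of Hirahara [2022], we mask the coordinates of $v$ with random pads, so that using a coordinate requires remembering its pads. The tree will remember about $d$ pads, while in the unsatisfiable case about $ds$ bits will be needed.

*Proof of Theorem 3.2.* Let $q$ be the largest even integer with $2^q\le n/\kappa^4$. Put $\gamma=n^{-2}$ and $M=n^2$. Then

$$kd\le n/\kappa^2,\qquad ds=n^{2-o(1)},\qquad s=n^{1-o(1)},\qquad \sqrt s/\rho\le n.$$

**The distribution:** For each *type* $i\in\mathbb Z_d$, column $j$ and sign $r$, draw an independent pad $F_i(j,r)$ uniformly from $[0,M)$. The pads are drawn once and define the distribution. Truncating them to $n$ bits changes a test example with probability $o(1)$, so we treat them as real.

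The labels consist of $d$ *type nodes*, one *hub*, $kd$ *slots* of $O(\log n)$ nodes each, and $n-o(n)$ *leaves*. Slots are indexed by $[k]\times\mathbb Z_d$.

To draw an example, choose a type $i$, a bit $\beta$ and signs $r=(r_j)_j$ uniformly and independently. Encode $\beta$ as $v$ using Eq. (4), and set

$$z_j=v_j+F_i(j,r_j).$$

For $j=(t,b)$, the labels of slot $(t,b+i)$ are a constant $+1$, the sign $r_j$, and the binary digits of $z_j+\kappa$ to precision $n^{-4}$. Type node $i$, the hub and the leaves are labeled $\beta$. The other type nodes are labeled $+1$.

We call the slot nodes and these other type nodes *clamped*, and set their node features equal to their labels. The hub has feature $-(d-1)/n^4$, and the remaining node features are $0$. The input is thus a function of $(i,r,z)$.

**The satisfiable case:** Up to an error of $2n^{-4}$, the quantity $z_j-F_i(j,r_j)$ is a linear form in the labels of its slot. The coefficients depend only on $F_i(j,\cdot)$, and have magnitude $O(M)$ and $O(\log n)$ bits. For every $i$ and $t$, join type node $i$ to the nodes of slot $(t,b_t+i)$ with these coefficients, taking $j=(t,b_t)$. Join the hub to all type nodes and leaves with weight $1$. Distinct types use distinct slots, so there are no cycles.

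Give every node the weight $n^4$. Correcting a clamped node then raises the score by at least $2$. Once the clamped nodes are correct, the node term of the hub cancels the $d-1$ clamped type nodes. Up to a constant, what remains is

$$\gamma'\beta y_i+y_iy_{\rm hub}+\sum_{\rm leaves}y_{\rm hub}\,y_{\rm leaf},\qquad\text{where } \gamma'\ge\gamma-2kn^{-4}\ge\gamma/2 .$$

The true labeling therefore beats every other by at least $\gamma$. Multiplying all weights by $n^3$ gives zero hinge loss and $\|w\|_1\le 2n^8$, so $w\in\mathcal W_{n^8}$.

**The unsatisfiable case:** Fix $H$ satisfying Eq. (3). Let $\Pi$ be any string of $O(n^{2-\delta})$ bits that depends on the pads and on randomness independent of the test example. We show that $\beta$ cannot be guessed from $(\Pi,i,r,z)$ with probability above $1/2+o(1)$. We may reduce $z$ modulo $M$, since this changes it with probability at most $2\kappa kd/M+o(1)=o(1)$.

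Let $\mathbb T=(\mathbb R/M\mathbb Z)^{kd}$, with its uniform probability measure. Let $p$ be the density of $F_i$ on $\mathbb T^2$, given $\Pi$ and $i$. The tables $F_i$ are independent, so their mutual informations with $\Pi$ sum to at most the entropy of $\Pi$. Hence $\mathbb E\int p\log p=O(n^{2-\delta}/d)$.

Truncate $p$ to $p'=p\cdot\mathbb 1\{p\le2^{s/2}\}$. Since $p\log p\ge-1$,

$$\mathbb E\|p-p'\|_1\le\frac2s\Big(\mathbb E\int p\log p+1\Big)=o(1),\qquad \|p'\|_2^2\le2^{s/2}. \tag{5}$$

Let $p'_r$ be the marginal of $p'$ on the pads selected by $r$, and let $G$ be the law of $H^\top g$ on $\mathbb T$. Let $\psi$ be the signed measure on $\mathbb R$ with mass $1$ at $\gamma$ and $-1$ at $-\gamma$. We regard measures on $\mathbb R$ as measures on $\mathbb T$ through $t\mapsto te_*$. By Eq. (5), it suffices to prove the uniform bound

$$\mathbb E_r\|p'_r*G*\psi\|_1=o(1). \tag{6}$$

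We split $\psi$ by frequency. Fix a Schwartz function $\varphi$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put

$$R=\sqrt s/\rho,\qquad \psi_1=\psi*\big(R\varphi(R\,\cdot)\big),\qquad \psi_2=\psi-\psi_1.$$

The contribution of $\psi_1$ to Eq. (6) is at most $\|\psi_1\|_1\le2\gamma R\|\varphi'\|_1=O(1/n)$.

The transform $\hat\psi_2$ is bounded by $2$ and vanishes on $[-R,R]$. At a frequency $\xi\in(\frac{2\pi}M\mathbb Z)^{kd}$, the coefficient of $G*\psi_2$ is

$$\hat\psi_2(\xi_*)\,e^{-\|H\xi\|_2^2/2}.$$

If $\|\xi\|_0\le s$, this has magnitude at most $2e^{-s/2}$. Indeed, either $|\xi_*|\le R$, or $\|H\xi\|_2\ge\sqrt s$ by Eq. (3).

For the other frequencies, note that the coefficient of $p'_r$ at $\xi$ is a coefficient of $p'$. It is the one at the frequency with $\xi_j$ in position $(j,r_j)$ and zero in position $(j,-r_j)$. A given frequency with more than $s$ non-zero entries arises in this way for at most a $2^{-s}$ fraction of the $r$. Parseval's identity and Eq. (5) now give

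$$\mathbb E_r\|p'_r*G*\psi_2\|_2^2\le4\,(e^{-s}+2^{-s})\,2^{s/2}=o(1).$$

Since $\|\cdot\|_1\le\|\cdot\|_2$ on $\mathbb T$, Eq. (6) follows. All but $o(n)$ labels equal $\beta$, so every predictor determined by $\Pi$ has expected error at least $1/2-o(1)$.

Finally, let $\Pi$ be the output of the learner together with one more bit, which indicates the event $E$ that its error is at most $1/2-\delta/4$. Follow the learned predictor on $E$, and guess at random otherwise. The expected error is at most $1/2-\Pr[E]\,\delta/4$. Hence $\Pr[E]=o(1)$, as required. □

## 4 A Matching Algorithm

The lower bounds leave room for fast prediction when the margin is large. We next show that this can be achieved.

**Theorem 4.1.** *Let $B\ge1$ and $0<\varepsilon<1$, with $B/\varepsilon\le n^{O(1)}$. There is a polynomial time learner that uses $O(B^2\varepsilon^{-2}\log n)$ examples from any distribution, and with probability at least $2/3$ outputs a predictor $f$ with*

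$$\mathrm{err}(f)\le\min_{w\in\mathcal W_B}\ell(w)+\varepsilon .$$

*The running time and description length of $f$ are $\big(n\cdot\min\{n,B^2/\varepsilon^2\}\big)^{1+o(1)}$.*

Thus, for constant margin and accuracy, almost linear time prediction is possible without finding the tree.

### 4.1 Relaxed Inference

Write $\theta_i=w_ix_i$, $\theta_{ij}=w_{ij}x_{ij}$, and let $\sigma_{ij}\in\{\pm\}$ be the sign of $\theta_{ij}$. For $z\in[-1,1]^n$ define

$$\bar S(z;x,w)=\sum_i\theta_iz_i+\sum_{i<j}|\theta_{ij}|\big(1-|z_i-\sigma_{ij}z_j|\big). \tag{7}$$

This is the usual LP relaxation, and it agrees with $S$ on $\{\pm1\}^n$. Its $ij$ term is the maximum of $\theta_{ij}\mu$ over $|z_i+z_j|-1\le\mu\le1-|z_i-z_j|$, and is therefore convex in $w$. Hence so is the relaxed loss

$$\bar\ell(w)=\frac1n\,\mathbb E\max_{z\in[-1,1]^n}\Big[\bar S(z;x,w)-S(y;x,w)+\tfrac12\|z-y\|_1\Big].$$

Note that $\|z-y\|_1=\sum_i(1-y_iz_i)$ is affine in $z$. We need two standard facts, the second of which is roof duality [Hammer et al., 1984].

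**Proposition 4.2.** *If $w\in\mathcal W_B$, then $\bar\ell(w)=\ell(w)$. For every $w$, the function $\bar S$ plus any affine function of $z$ has a maximizer in $\{-1,0,1\}^n$. It can be found by one minimum cut in a graph of size $O(n+\|w\|_0)$.*

*Proof.* Round $z$ to $\mathrm{sign}(z_i-\tau)$, with a common $\tau$ uniform in $[-1,1]$. This preserves each $z_i$ and each $|z_i-z_j|$ in expectation. On a forest we can first flip variables to make all $\theta_{ij}$ non-negative. This proves the first claim.

For the second, absorb the affine function into the $\theta_i$. For $z^+,z^-\in[-1,1]^n$, consider

$$\sum_i\theta_i\frac{z_i^+-z_i^-}2+\sum_{i<j}|\theta_{ij}|\Big(1-\frac{|z_i^+-z_j^{\sigma_{ij}}|+|z_i^--z_j^{-\sigma_{ij}}|}2\Big).$$

This equals $\bar S(z)$ at $(z,-z)$, and is at most $\bar S((z^+-z^-)/2)$ by the triangle inequality. The same rounding shows that it has a $\pm1$ maximizer, and finding one is a minimum cut problem. We return $(z^+-z^-)/2$. □

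### 4.2 Sparsifying the Full Model

We drop the tree constraint during training, and then thin out the model by Maurey's sampling method [Pisier, 1981].

---
**Algorithm 1** Relax, sample and cut

---
1. Find $w$ that approximately minimizes $\bar\ell$ over $\|w\|_1\le Bn$, by stochastic mirror descent.
2. Start with $w'=0$ and repeat $m=\Theta(nB^2/\varepsilon^2)$ times: pick coordinate $e$ with probability $|w_e|/(Bn)$, or none with the remaining probability, and add $\mathrm{sign}(w_e)Bn/m$ to $w'_e$.
3. To predict on $x$, find a maximizer $\hat z\in\{-1,0,1\}^n$ of $\bar S(\cdot\,;x,w')$, and replace its zeros by random signs.

---

*Proof of Theorem 4.1.* Consider convex losses with subgradients of $\ell_\infty$ norm at most $G$, on an $\ell_1$ ball of radius $R$ in dimension $p$. Mirror descent with $T$ examples has expected excess loss $O(GR\sqrt{\log p/T})$ [Nemirovski et al., 2009]. Here $G=2/n$ and $R=Bn$, and Proposition 4.2 supplies the subgradients. The stated number of examples thus gives expected excess at most $\varepsilon/8$.

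Fix $w$ and $x$. Sampling preserves signs. Hence $\bar S(z;x,w')$ is an average of $m$ independent terms, each with mean $\bar S(z;x,w)$ and magnitude at most $Bn$. Let $\eta(x)$ be the largest difference between these two scores over $z\in\{-1,0,1\}^n$. Hoeffding's maximal inequality gives

$$\mathbb E\,\eta(x)\le Bn\sqrt{2\ln(2\cdot3^n)/m}\le\varepsilon n/16$$

for a suitable constant in $m$.

In step 3 we round the coefficients $\theta$ to multiples of $\varepsilon/(4n)$, which costs at most $\varepsilon n/4$ in the objective. Therefore $\bar S(\hat z;x,w)\ge S(y;x,w)-2\eta(x)-\varepsilon n/4$. The expected number of wrong labels is $\frac12\|\hat z-y\|_1$, so

$$\mathrm{err}(f)\le\bar\ell(w)+\tfrac2n\,\mathbb E_x\eta(x)+\varepsilon/4 .$$

The excess loss and the middle term are non-negative, and their sum has expectation at most $\varepsilon/4$. By Markov's inequality, the sum is at most $3\varepsilon/4$ with probability at least $2/3$. The minimum of $\bar\ell$ on the ball is at most $\min_{\mathcal W_B}\ell$ by Proposition 4.2, and the error bound follows.

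Finally, $w'$ has at most $\min\{m,n^2\}$ non-zero entries. A minimum cut in a directed graph with $E$ arcs and polynomially bounded integer capacities can be found in time $E^{1+o(1)}$ [Chen et al., 2022, van den Brand et al., 2023]. □

Combining Theorems 3.1 and 4.1 determines the exponent.

**Corollary 4.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, and fix rational $a>0$ and $0<\varepsilon<1/2$. Among efficient learners that achieve error $\varepsilon$ on $n^a$-separable distributions, the optimal exponent of the prediction time is exactly $\min\{1+2a,\,2\}$.*

## 5 Related Work

Generative trees can be learned efficiently [Chow and Liu, 1968]. The discriminative problem was studied by Bradley and Guestrin [2010] for conditional random fields, and by Meshi et al. [2013] for the max-margin objective. The hardness result of the latter concerns predictors that are themselves trees, whereas ours concern all predictors. Meshi et al. [2013] also used the fact that the LP relaxation loses nothing on trees. Guarantees for training and predicting with this relaxation were given by Kulesza and Pereira [2007] and Meshi et al. [2016].

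For linear predictors, Shalev-Shwartz et al. [2010] showed that the quadratic dependence of sparsity on the $\ell_1$ norm cannot be improved in general. In their examples no sparser predictor exists. In ours a much sparser one exists, and the obstacle is computational. Amaldi and Kann [1998] and Foster et al. [2015] proved that minimizing the number of features is hard within almost polynomial factors. Lin et al. [2026] obtained a barrier in terms of the condition number, under a small-set expansion hypothesis.

The result closest to Theorem 3.3 is that of Hair and Sahai [2026]. They prove that minimum distance over every field is NP-hard to approximate within $d^{1-\varepsilon}$ at block length $d$. Their reduction also uses signed tables and maps that separate most elements of every small set. It is deterministic and polynomial, and in this respect stronger than ours. However, it concerns exact solutions. To obtain a margin we need a lower bound on the residual, and to obtain the correct margin we need the exponent in Eq. (3). For a robust notion of sparsity, subspace distortion, Bhattiprolu [2026] proved hardness within almost polynomial factors under the assumption that we use. That proof also tests vectors at all dyadic scales.

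The result closest to Theorem 3.2 is the NP-hardness of learning short programs [Hirahara, 2022], which has a subpolynomial gap. Hirahara and Nanashima [2026] obtain a gap for agnostic learning that is nearly linear in the advice needed to sample the distribution. In our setting the data are separable by a tree with inverse polynomial margin, and the bound is matched by an algorithm. Our choice of one pad out of two, and its Fourier analysis, follow the pattern matrix method [Sherstov, 2011].

Finally, App. A draws on the signed tables of Dinur et al. [2003], the hash trees of Merkle [1987], and the $\ell_1$ stability of expanders [Berinde et al., 2008]. Its last step is related to gap amplification by dispersers [Umans, 1999] and by tensoring [Dumer et al., 2003].

## 6 Conclusion

We determined the worst-case cost, at test time, of not knowing the tree. At margin $1/B$ it is a factor of $\min\{n,B^2\}$, up to $n^{o(1)}$. Large margins thus allow almost linear time prediction. At small margins, no efficient method can substantially improve on the speed or the size of the relaxed full model.

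Several questions remain. Our reductions take quasi-polynomial time; can they be made polynomial? With constant edge features, we determined the exponent only for $B\ge n^8$; what is it for larger margins? Is the same prediction time achievable when labels take more than two values?

## A Constructing the linear system

Here we prove Theorem 3.3. The construction has three steps: (i) a base system with a robust gap, but far too many columns; (ii) a lemma that concentrates a spread-out vector into few buckets; and (iii) a recursion that uses this lemma to bring the sparsity bound close to the number of columns.

**Preliminaries:** In this appendix $\|\cdot\|$ is the $\ell_1$ norm, also called *mass*. A map $f:X\to Y$ acts on vectors by $(f\mu)(y)=\sum_{f(x)=y}\mu(x)$, and this does not increase mass. An operator on one coordinate of a product acts as the identity on the others.

A family of maps $(f_\sigma)_{\sigma\in\Omega}$ on $X$ is *$(K,\epsilon)$-lossless* if $\mathbb E_\sigma|f_\sigma(A)|\ge(1-\epsilon)|A|$ for all $A\subseteq X$ with $|A|\le K$.

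**Lemma A.1.** *Let $|X|\ge2$, $|Y|\ge6K/\epsilon$ and $T\ge(3/\epsilon)\log|X|$. Then $T$ independent random maps $X\to Y$ are $(K,\epsilon)$-lossless with probability at least $1-2/|X|^2$.*

*Proof.* Fix a set of size $r\le K$, and expose its $Tr$ values in order. Each repeats an earlier value of the same map with conditional probability at most $\epsilon/6$. The probability of at least $\epsilon Tr$ repeats is thus at most $(e/6)^{\epsilon Tr}\le|X|^{-3r}$. Now sum over the at most $|X|^r$ sets of each size. □

Lossless families have stable linear inverses that do not greatly enlarge supports.

**Lemma A.2.** *Let $f_\sigma:X\to\Sigma$, $\sigma\in\Omega$, be $(|X|,1/8)$-lossless, with $|\Omega|$ divisible by $8$. For every $\Lambda\subseteq\Sigma$ there are a set $\mathcal L\subseteq X$ with $|\mathcal L|\le8|\Lambda|$ and linear maps $D_\sigma:\mathbb R^\Sigma\to\mathbb R^X$ such that*

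$$\|D_\sigma\|_{1\to1}\le4,\qquad \mathbb E_\sigma D_\sigma f_\sigma=I,\qquad D_\sigma(\mathbb R^\Lambda)\subseteq\mathbb R^{\mathcal L}.$$

*Proof.* Call the pairs $(\sigma,f_\sigma(x))$ the *cells* of $x$. By Hall's theorem, each $x$ can be made the sole owner of $7|\Omega|/8$ of its cells.

Start with $Z=\Omega\times\Lambda$ and $\mathcal L=\emptyset$. While some $x\notin\mathcal L$ has at least $|\Omega|/4$ cells in $Z$, add $x$ to $\mathcal L$ and all its cells to $Z$. At the end,

$$\tfrac78|\Omega||\mathcal L|\le|Z|\le|\Omega||\Lambda|+\tfrac34|\Omega||\mathcal L|,$$

so $|\mathcal L|\le8|\Lambda|$. Let each $x\notin\mathcal L$ give up the cells it owns in $Z$. Every $x$ still owns at least $5|\Omega|/8$ cells.

Let $O_\sigma$ send the unit vector of a symbol $z$ to that of the owner of $(\sigma,z)$, or to zero if there is no owner. The matrix $Q=\mathbb E_\sigma O_\sigma f_\sigma$ is non-negative, with column sums at most $1$ and diagonal entries at least $5/8$. Hence $\|I-Q\|_{1\to1}\le3/4$ and $\|Q^{-1}\|_{1\to1}\le4$.

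All owners of cells in $Z$ belong to $\mathcal L$. Thus $O_\sigma$ maps $\mathbb R^\Lambda$ into $\mathbb R^{\mathcal L}$. For the same reason $Q$ preserves $\mathbb R^{\mathcal L}$, and so does its inverse. Take $D_\sigma=Q^{-1}O_\sigma$. □

**Fingerprints:** Let $K=2^{L^4}$, and let $\Sigma\supseteq\{0,1\}$ have size $48NK^3$. Using Lemma A.1, draw a $(K^3,1/(8N))$-lossless family $h_1,\dots,h_T:\Sigma^2\to\Sigma$, where $T=2^{O(L)}$ is divisible by $8$.

Place the $N$ variables at the leaves of a complete binary tree. A *wire* is a pair $(v,\sigma)$, where $v$ is a node of height $i$ and $\sigma\in[T]^i$. There are $2^{O(L^2)}$ wires. Each computes a fingerprint $f_v^\sigma(x)\in\Sigma$ of a Boolean assignment $x$ to the variables below $v$. At a leaf this is the variable itself. At a node with children $a,b$ it is

$$f_v^{\sigma p}(x)=h_p\big(f_a^\sigma(x_a),f_b^\sigma(x_b)\big).$$

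**Lemma A.3.** *For every $v$, the family $(f_v^\sigma)_\sigma$ is $(K^3,1/8)$-lossless.*

*Proof.* Draw $x$ uniformly from a set $A$ of size at most $K^3$, and draw $\sigma$ uniformly. Consider an internal node of height $i$ in the subtree of $v$, and condition on $\sigma_1,\dots,\sigma_{i-1}$. The pair of fingerprints of its children takes at most $K^3$ values. Order these by decreasing probability, $\pi_1\ge\pi_2\ge\cdots$.

Call $x$ *bad* at this node if its pair collides with an earlier pair under $h_{\sigma_i}$. Among the first $r$ pairs, the expected number that do so is at most $r/(8N)$. Summing with weights $\pi_r-\pi_{r+1}$ shows that $x$ is bad with probability at most $1/(8N)$. Hence $x$ is nowhere bad with probability at least $7/8$.

If two nowhere bad assignments have the same fingerprint at a node, they have the same fingerprints at its children. Descending to the leaves, we see that $f_v^\sigma$ is injective on such assignments. □

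**The base system:** For each set $U$ of at most $L+5$ wires we create a *table* $\mu_U$. It has one real variable for each *valid* $\alpha\in\Sigma^U$. Valid means that leaves have Boolean values, that each gate $h_p$ whose three wires lie in $U$ is respected, and that each clause whose variables lie in $U$ is satisfied. We assume that no clause is empty, so the empty set has a single variable $\mu_\emptyset$.

For each $U$ and each $\omega\in U$, we require that summing $\mu_U$ over the value of $\omega$ gives $\mu_{U\setminus\{\omega\}}$. Let $H_0$ be the matrix of these equations. There are $P=2^{O(L^3)}$ tables and $2^{O(L^5)}$ columns, and each column has $2^{O(L^2)}$ non-zeros. A satisfying assignment gives a 0/1 solution $\mu^\star$ with exactly one $1$ in each table.

**Lemma A.4.** *If the formula is unsatisfiable and $\|\mu\|_0\le K$, then $|\mu_\emptyset|\le N^{10}\|H_0\mu\|$.*

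*Proof.* Let $\eta=\|H_0\mu\|$. For a tuple of wires, write $\mu[\omega_1,\dots,\omega_r]\in\mathbb R^{\Sigma^r}$ for its table, with repeated wires given equal values. Summing out one coordinate gives the table of the shorter tuple, up to an error of mass $\eta$.

Let $\Lambda$ consist of $0$, $1$ and all symbols that occur in non-zero entries of $\mu$. Then $|\Lambda|\le(L+5)K+2$. We define lists $\mathcal L_v$ of size at most $8|\Lambda|$, and maps $D_\sigma^v$, from the leaves up. At a leaf, $\mathcal L_v=\{0,1\}$ and $D^v$ is restriction to $\{0,1\}$. At a node with children $a,b$, apply Lemma A.2 to $(f_v^\sigma)_\sigma$ on $X=\mathcal L_a\times\mathcal L_b$. Lemma A.3 allows this, since $64|\Lambda|^2\le K^3$.

For a tuple $U$ of wires, set

$$\nu_{v,U}=\mathbb E_\sigma D_\sigma^v\,\mu[(v,\sigma),U].$$

This is a vector on pairs $(x,\alpha)$, where $x\in\mathcal L_v$ and $\alpha$ assigns values to $U$. A pair is *conflicting* if $x$ and $\alpha$ give different values to some variable. We claim that if $v$ has height $i$ and $|U|\le L+3-i$, then:

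- (a) $\|\mu[(v,\sigma),U]-f_v^\sigma\nu_{v,U}\|\le40^i\eta$ for every $\sigma$.
- (b) The mass of $\nu_{v,U}$ on conflicting pairs is at most $40^i\eta$.

At a leaf both quantities are zero. Let $v$ have children $a,b$, and put $c=40^{i-1}$. Define

$$\mu_{\sigma\tau}=\mu[(a,\sigma),(b,\tau),U],\qquad \nu=\mathbb E_{\sigma,\tau}D_\sigma^aD_\tau^b\,\mu_{\sigma\tau}.$$

The assignments that occur in $\nu$ lie in $\mathcal L_a\times\mathcal L_b$. The two operators act on different coordinates, so up to the order of coordinates,

$$\nu=\mathbb E_\tau D_\tau^b\,\nu_{a,((b,\tau),U)}=\mathbb E_\sigma D_\sigma^a\,\nu_{b,((a,\sigma),U)}. \tag{8}$$

By (b) for the children, the first expression bounds the mass where $x_a$ conflicts with $\alpha$ by $4c\eta$. The second does the same for $x_b$. So $\nu$ has conflicting mass at most $8c\eta$.

Next, Eq. (8) and (a) for the child $a$ give

$$\big\|f_a^\sigma\nu-\nu_{b,((a,\sigma),U)}\big\|=\big\|\mathbb E_\tau D_\tau^b\big(f_a^\sigma\nu_{a,((b,\tau),U)}-\mu_{\sigma\tau}\big)\big\|\le4c\eta .$$

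Applying $f_b^\sigma$, and using (a) for the child $b$, we get $\|f_a^\sigma f_b^\sigma\nu-\mu_{\sigma\sigma}\|\le5c\eta$.

The table $\mu[(v,\sigma p),(a,\sigma),(b,\sigma),U]$ respects the gate $h_p$. Summing out its first coordinate, or its second and third, shows that $h_p\mu_{\sigma\sigma}$ is within $3\eta$ of $\mu[(v,\sigma p),U]$. Therefore

$$\|\mu[(v,\sigma p),U]-f_v^{\sigma p}\nu\|\le8c\eta\qquad\text{for all }\sigma,p.$$

Applying $D^v_{\sigma p}$ and averaging gives $\|\nu_{v,U}-\nu\|\le32c\eta$. Both (a) and (b) follow, since $8c+32c=40^i$.

Now let $v$ be the root, and let $U$ consist of the variables of a clause. Every $\alpha$ that occurs in $\nu_{v,U}$ satisfies the clause, so every $x$ that violates it conflicts with $\alpha$. Moreover, summing $\nu_{v,U}$ over $\alpha$ gives $\nu_{v,\emptyset}$ up to an error of $12\eta$. By (b), the mass of $\nu_{v,\emptyset}$ on assignments that violate the clause is at most $(40^L+12)\eta$.

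Every assignment violates one of at most $8N^3$ distinct clauses. Using (a) with $U=\emptyset$, we conclude that

$$|\mu_\emptyset|\le\eta+40^L\eta+8N^3(40^L+12)\eta\le N^{10}\eta .\qquad\square$$

For an arbitrary $\mu$, let $\mathrm{tail}(\mu)$ be the mass outside its $K$ largest entries. Apply Lemma A.4 to those $K$ entries, and use the column sparsity of $H_0$. For an unsatisfiable formula this gives

$$|\mu_\emptyset|\le C\big(\|H_0\mu\|+\mathrm{tail}(\mu)\big),\qquad 1\le C\le2^{O(L^2)}. \tag{9}$$

**Hashing the tail:** Let $J=O(L^5)$ be the logarithm of the number of columns of $H_0$, rounded up, and let $\epsilon=1/(20J)$. For each integer $L^4\le j\le J$, draw a $(2^{j+1},\epsilon)$-lossless family $(g_{j,p})_p$ on these columns. By Lemma A.1, it suffices to use $60J^2$ maps, each into $240J\cdot2^j$ values.

We append to each value the name of the table that the column belongs to, and call the resulting pair a *bucket*. This preserves losslessness. All our random choices have now been made, and together they succeed with probability $1-o(1)$.

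**Lemma A.5.** *If $t=\mathrm{tail}(\mu)>0$, then for some $j,p$ the vector $g_{j,p}\mu$ has at least $2^{j-1}$ entries of magnitude at least $t\,2^{-j}/(2J)$.*

*Proof.* Sort the entries of $\mu$ by decreasing magnitude. Let $\lambda_j$ be the magnitude at rank $2^j$, or zero if there is no such entry. Since $t\le\sum_{j=L^4}^J2^j\lambda_j$, some $j$ has $2^j\lambda_j\ge t/J$. Write $\lambda=\lambda_j$, and let $A$ be the first $2^j$ entries.

Split the remaining entries into consecutive groups of size $2^j$, the last possibly smaller. The largest magnitude in the first group is at most $\lambda$. In each later group it is at most the average magnitude of the preceding one. These maxima therefore sum to at most $\lambda+t2^{-j}\le(1+J)\lambda$.

Choose $p$ uniformly. Apply losslessness to the union of $A$ and one group. In expectation, at most $\epsilon2^{j+1}$ members of the group land in $g_{j,p}(A)$. The expected mass landing there from outside $A$ is thus at most $\epsilon2^{j+1}(1+J)\lambda$. So, in expectation, at most $4\epsilon(1+J)2^j$ of these buckets receive outside mass above $\lambda/2$.

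At least $2|g_{j,p}(A)|-|A|$ buckets contain exactly one member of $A$, and this number has expectation at least $(1-2\epsilon)2^j$. Since $2\epsilon+4\epsilon(1+J)\le1/2$, some $p$ has $2^{j-1}$ such buckets with outside mass at most $\lambda/2$. Each gives an entry of magnitude at least $\lambda/2$. □

Combining Lemma A.5 with Eq. (9), we obtain for every $\mu$ and every $\tau>0$,

$$\min\{|\mu_\emptyset|,\tau\}\le4JC\Big(\|H_0\mu\|+\sum_{j,p,z}\min\big\{|(g_{j,p}\mu)(z)|,\ \tau2^{-j}\big\}\Big), \tag{10}$$

where $z$ ranges over buckets.

**The final system:** We build a rooted tree whose nodes $c$ have lengths $|c|$. The root has length $0$. A node with $|c|\ge q$ is terminal. Every other node has a child $c'=(c,j,p,z)$, of length $|c|+j$, for each $j$, $p$ and bucket $z$. Since $j\ge L^4$ and $q\le L^6$, the depth is at most $L^2$. All lengths are below $q+J$.

Each node $c$ holds a copy $u^c$ of the variables of the base system. The rows of $H$ are

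$$H_0u^c=0\quad\text{for every } c,\qquad u^{c'}_\emptyset-(g_{j,p}u^c)(z)=0\quad\text{for every child } c'=(c,j,p,z).$$

The distinguished variable is $u_*=u^{\rm root}_\emptyset$.

Define the *shape* of a node as the sequence of triples $(j,p,\text{table name in }z)$ along its path from the root. Put two columns in the same *block* if their nodes have the same shape and they belong to the same table. Then:

- The number $k$ of blocks is at most $P(L^2+1)(60J^3P)^{L^2}=2^{O(L^5)}$.
- Each block has at most $2^J(240J)^{L^2}2^{q+J}=2^{q+O(L^5)}$ columns.
- Each column has $2^{O(L^2)}$ non-zeros, all equal to $\pm1$.

Choose $c_0$ so that $\kappa$ exceeds the first and third bounds, $\kappa2^q$ exceeds the second, and $\kappa\ge2(4JC)^{L^2}$. Pad each block with zero columns to size $d=\kappa2^q$. The construction takes time $2^{O(L^6)}$.

**Completeness:** Call the root *active*. Call a child $(c,j,p,z)$ active if $c$ is active and $(g_{j,p}\mu^\star)(z)=1$. Buckets record table names, so $g_{j,p}\mu^\star$ is a 0/1 vector with exactly one $1$ for each table. Hence there is exactly one active node of each shape. Set $u^c=\mu^\star$ at active nodes and $u^c=0$ elsewhere. Then $Hu=0$, $u_*=1$, and each block contains exactly one $1$.

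**Soundness:** Suppose the formula is unsatisfiable and $\|u\|_0\le s$. Eq. (3) is trivial if $u_*=0$, so we may scale to $u_*=1$. Define

$$\Phi(c)=\min\{|u^c_\emptyset|,\ 2^{-|c|}\}.$$

Let $\eta_c$ be the mass of $Hu$ on the rows $H_0u^c$ and on the rows linking $c$ to its children. For non-terminal $c$, Eq. (10) with $\tau=2^{-|c|}$ gives

$$\Phi(c)\le4JC\Big(\eta_c+\sum_{c'\text{ child of }c}\Phi(c')\Big).$$

The sets of rows that define the $\eta_c$ are disjoint. The terminal nodes have total $\Phi$ at most $s2^{-q}=1/\kappa$. Iterating from the root through at most $L^2$ levels, we get

$$1=\Phi({\rm root})\le\frac\kappa2\Big(\|Hu\|+\frac1\kappa\Big),$$

so $\|Hu\|\ge1/\kappa$. Finally, $Hu$ has at most $\kappa s=2^q$ non-zero entries. By Cauchy–Schwarz, $\|Hu\|_2\ge2^{-q/2}/\kappa=\rho$. This proves Theorem 3.3. □
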